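\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\kmax}{k-max}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp Estimates for Averages of Order Statistics]{Optimal Constants and a Maximal Inequality for Averages of Order Statistics of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random map with uniform marginals, whose pair probabilities are at most $C$ times those of an independent choice, selects one entry from each row of a matrix with $n$ rows. For every $\ell$ and $C$ we find the best dimension-free constants comparing the expected sum of the $\ell$ largest selected entries with the largest entries of the matrix. We also determine, up to absolute factors, the cost of an upper estimate for all $\ell$ simultaneously, and thereby treat all symmetric norms. For random permutations we prove the lower estimate with the constant $1-e^{-\ell}\ell^\ell/\ell!$ if $\ell\geq100$, or if $\ell\geq 2$ and $n$ exceeds an absolute constant. This constant is optimal as $n\to\infty$.
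\end{abstract}

\maketitle

\section{Introduction and Main Results}

Averages over permutations are a basic tool in the study of symmetric Banach spaces and of their embeddings into $L_1$. The model result is due to S.~Kwapie\'n and C.~Sch\"utt \cite{KS1}: for every $a\in\R^{n\times n}$,
\begin{equation}\label{eq:KS}
\frac1{2n}\sum_{j=1}^n s(j)\leq \frac1{n!}\sum_{\pi\in\mathfrak S_n}\max_{1\leq i\leq n}|a_{i\pi(i)}|\leq\frac1n\sum_{j=1}^n s(j).
\end{equation}
Here $s(1)\geq s(2)\geq\dots$ are the absolute values of the entries of $a$. R.~Lechner, M.~Passenbrunner and J.~Prochno \cite{LPP1} extended \eqref{eq:KS} to sums of order statistics and to the following families of maps.

Let $I=\{1,\dots,n\}$, $J=\{1,\dots,N\}$ and $C\geq1$. We call a set $G$ of maps from $I$ to $J$, equipped with the uniform probability $\Pro$, \emph{$C$-admissible} if
\begin{enumerate}[(i)]
\item $\Pro(g(i)=j)=1/N$ for all $(i,j)\in I\times J$,
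\item $\Pro(g(i_1)=j_1,\ g(i_2)=j_2)\leq C/N^2$ whenever $(i_1,j_1)\neq(i_2,j_2)$.
\end{enumerate}
Writing $\kmax$ for the $k$-th largest term, we put, for $a\in\R^{n\times N}$ and $1\le\ell\leq n$,
\[
T_\ell(g)=\sum_{k=1}^\ell\kmax_{1\leq i\leq n}|a_{ig(i)}|,\qquad S_\ell=\frac1N\sum_{j=1}^{\ell N}s(j).
\]
The main theorem of \cite{LPP1} says that, for $C$-admissible $G$,
\begin{equation}\label{eq:LPP}
\frac{S_\ell}{32(1+2C)^2}\leq\E T_\ell\leq2S_\ell .
\end{equation}
It was later carried over to bivariate functions \cite{LPP2}, with the constants $1/(48(1+2C)^2)$ and $6(1+2C)$. R.~Lata{\l}a and M.~Strzelecka \cite{LS} proved two-sided estimates of the same kind for random vectors satisfying an analogue of (ii), and maxima of pairwise independent variables are treated in \cite{Ko}.

We strengthen \eqref{eq:LPP} in three ways. The first is to find its optimal constants for every $\ell$ and $C$. Let
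\[
\sigma=\sqrt{\ell+(C-1)\ell^2},\qquad r=\lfloor\sigma\rfloor,\qquad m=\lfloor C\ell\rfloor+1,
\]
and define
\begin{equation}\label{eq:c}
c(\ell,C)=
\begin{cases}
1-\dfrac{\sigma^2+r(r+1)}{2\ell(2r+1)}, & C<2-1/\ell,\\[3mm]
\dfrac{\ell(2m-C\ell)}{m(m+1)}, & C\geq2-1/\ell.
\end{cases}
\end{equation}

\begin{thm}\label{thm:main}
Let $G$ be $C$-admissible, $a\in\R^{n\times N}$ and $1\leq\ell\leq n$. Then
\begin{equation}\label{eq:main}
c(\ell,C)\,S_\ell\leq\E T_\ell\leq S_\ell .
\end{equation}
For each $\ell\in\N$ and $C\geq1$, the numbers $c(\ell,C)$ and $1$ are the best constants valid for all $n\geq\ell$, $N$, $G$ and $a$. Moreover, $c(\ell,C)\geq1/(1+C)$, with equality if $\ell=1$ and $C\in\N$.
\end{thm}

The second is to move the choice of $\ell$ inside the expectation. Let $K(n,C)$ be the supremum of $\E\max_{\ell\leq n}T_\ell/S_\ell$ over all $N$, all $C$-admissible $G$ and all non-zero $a\in\R^{n\times N}$. Put
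\[
\Lambda(n,C)=\inf_{R\geq2}\Big(R+\min\Big\{1,\frac{C-1}R\Big\}\frac{\log n}{\log R}\Big).
\]

\begin{thm}\label{thm:maximal}
For all $n\in\N$ and $C\geq1$,
\[
\frac1{51}\Lambda(n,C)\leq K(n,C)\leq\Lambda(n,C)+\frac32 .
\]
In particular, $K(n,1)\leq7/2$, whereas for fixed $C>1$ and $n\to\infty$
\[
K(n,C)\simeq\sqrt{\frac{\log n}{\log\log n}},
\]
with implied constants depending only on $C$.
\end{thm}

Thus the maximal inequality separates $C=1$ from every fixed $C>1$, a distinction that is invisible in \eqref{eq:LPP}.

The third improvement concerns the symmetric group, the original setting of \eqref{eq:KS}.

\begin{thm}\label{thm:perm}
There is an absolute constant $n_0$ with the following property. Let $2\leq\ell\leq n$, and suppose that $\ell\geq100$ or $n\geq n_0$. Then, for all $a\in\R^{n\times n}$,
\begin{equation}\label{eq:perm}
\frac1{n!}\sum_{\pi\in\mathfrak S_n}\sum_{k=1}^\ell\kmax_{1\leq i\leq n}|a_{i\pi(i)}|\geq\Big(1-\frac{e^{-\ell}\ell^\ell}{\ell!}\Big)\frac1n\sum_{j=1}^{\ell n}s(j).
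\end{equation}
For each fixed $\ell\geq2$, any larger constant fails for all sufficiently large $n$.
\end{thm}

The restriction $\ell\geq2$ is necessary. For $\ell=1$ and even $n$, the identity matrix makes the left side equal to $\sum_{k=1}^n(-1)^{k-1}/k!<1-1/e$; see \cite[Lemma 3]{MSS} for the extremal role of this matrix. We do not know whether \eqref{eq:perm} holds for the finitely many remaining pairs with $2\leq\ell<100$ and $n<n_0$.

For independent choices the constant in \eqref{eq:perm} is known; it is the correlation gap of the uniform matroid, see \cite{Y}. The difficulty with permutations is that two positions in different rows and columns are \emph{positively} correlated. One has to show that the negative correlations within rows and columns outweigh this.

Let us compare our constants with those in the two examples of \cite{LPP1}.

\begin{example}
If $G$ consists of all maps, or more generally if the $g(i)$ are uniform and pairwise independent, then $C=1$. The constants $1/288$ and $2$ from \eqref{eq:LPP} become $c(\ell,1)\geq1-1/(2\sqrt\ell)$ and $1$. For $\ell=1,2,3,4$ we have $c(\ell,1)=\frac12,\frac23,\frac{13}{18},\frac34$.
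\end{example}

\begin{example}\label{ex:perm}
For $G=\mathfrak S_n$, the lower constant in \cite{LPP1} is $1/800$. Although $\mathfrak S_n$ is not $1$-admissible for $n\ge 2$, the lower constant $c(\ell,1)$ and the maximal bound $7/2$ hold for it without any restriction on $n$ and $\ell\le n$ (see Remark \ref{rem:general}). In the range of Theorem \ref{thm:perm}, the lower constant improves to $1-e^{-\ell}\ell^\ell/\ell!\geq1-1/\sqrt{2\pi\ell}$.
\end{example}

In \cite{LPP1}, estimate \eqref{eq:LPP} is applied to $\ell_p$ norms. The maximal inequality gives access to every symmetric norm, that is, every norm invariant under permutations and sign changes of the coordinates. Define $\bar s\in\R^n$ by
\[
\bar s_k=\frac1N\sum_{j=(k-1)N+1}^{kN}s(j).
\]

\begin{thm}\label{thm:application}
Let $G$ be $C$-admissible, $a\in\R^{n\times N}$, and let $\|\cdot\|$ be a symmetric norm on $\R^n$. Then
\[
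\frac1{1+C}\|\bar s\|\leq\E\big\|(a_{ig(i)})_{i=1}^n\big\|\leq K(n,C)\|\bar s\|,
\]
and $K(n,C)$ is the smallest upper constant depending only on $n$ and $C$.
\end{thm}

For mutually independent coordinates, an equivalence of this form with absolute constants is due to S.~Montgomery-Smith \cite{MS} and M.~Junge \cite{J}; see also \cite{IS}, and \cite{MSS,AS} for related combinatorial averages. Theorems \ref{thm:maximal} and \ref{thm:application} show that pairwise independence is enough, and that (i) and (ii) with a fixed $C>1$ are not.

Section \ref{sec:prelim} collects the reductions used throughout. Theorem \ref{thm:main} is proved in Section \ref{sec:lower} by solving a moment problem and realizing its extremizers by sets of maps. Section \ref{sec:upper} is devoted to Theorem \ref{thm:maximal}. In Section \ref{sec:perm} we obtain Theorem \ref{thm:perm} by determining the sign of the error term in a Poisson approximation, and in Section \ref{sec:application} we deduce Theorem \ref{thm:application}.

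\section{Notation and Preliminaries}\label{sec:prelim}

We write $x_+=\max\{x,0\}$ and will use the elementary inequality
\begin{equation}\label{eq:parabola}
(x-b)_+\leq\frac{(x-\mu)^2}{4(b-\mu)},\qquad x\in\R,\ b>\mu.
\end{equation}
For $A\subseteq I\times J$, let $X_A(g)=|\{i:(i,g(i))\in A\}|$ and $\mu_A=|A|/N$. Summing (i) over the elements of $A$ and (ii) over ordered pairs of distinct elements gives
\begin{equation}\label{eq:moments}
\E X_A=\mu_A,\qquad\E X_A(X_A-1)\leq C\mu_A^2 .
\end{equation}
In particular, $\Var X_A\leq\mu_A+(C-1)\mu_A^2$. When $A=\{(i,j):|a_{ij}|>t\}$, we write $X_t$ and $\mu_t$. The $k$-th largest selected entry exceeds $t$ exactly when $X_t\geq k$. This, and the same observation for the sequence $s$, yields
\begin{equation}\label{eq:layer}
T_\ell=\int_0^\infty\min\{X_t,\ell\}\dif t,\qquad S_\ell=\int_0^\infty\min\{\mu_t,\ell\}\dif t .
\end{equation}

A passage to matrices of zeros and ones is also the starting point of \cite{LPP1}. With \eqref{eq:layer} it costs nothing.

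\begin{lemma}\label{lem:reduction}
Assume {\rm(i)}. Then $\E T_\ell\leq S_\ell$. If $\E\min\{X_A,\ell\}\geq c\mu_A$ for all $A$ with $\mu_A\leq\ell$, then $\E T_\ell\geq cS_\ell$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:layer} and $\E\min\{X_t,\ell\}\leq\min\{\mu_t,\ell\}$. If $\mu_A>\ell$, apply the hypothesis of the second claim to a subset of $A$ with $\ell N$ elements. It follows that $\E\min\{X_A,\ell\}\geq c\min\{\mu_A,\ell\}$ for every $A$, and we integrate again.
\end{proof}

Our examples are most easily described as random maps with a non-uniform law. The next lemma converts them into admissible sets.

\begin{lemma}\label{lem:uniform}
Let $n\geq3$, $a\in\R^{n\times N}$, and let $g:I\to J$ be a random map whose law has rational weights and satisfies {\rm(i)} and {\rm(ii)}. Then there are $N'$, a $C$-admissible set of maps from $I$ to $\{1,\dots,N'\}$ and a matrix $a'\in\R^{n\times N'}$ with the same $S_1,\dots,S_n$ and the same joint law of $T_1,\dots,T_n$.
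\end{lemma}

\begin{proof}
Write the law of $g$ as the uniform distribution on a list $(g_u)_{u\in\Z_M}$, with repetitions allowed. To $h\in\Z_M^n$ associate the map
\[
I\to J\times\Z_M,\qquad i\mapsto\big(g_{h_1+\dots+h_n}(i),h_i\big).
\]
Different $h$ give different maps. If $h$ is uniform and $i\neq i'$, then $(h_i,h_{i'},h_1+\dots+h_n)$ is uniform on $\Z_M^3$, because $n\geq3$. Hence these maps form a $C$-admissible set with $N'=NM$. Take $a'_{i,(j,u)}=a_{ij}$.
\end{proof}

\section{The lower bound}\label{sec:lower}

In this section $\ell$ and $C$ are fixed, and $\sigma,r,m$ are as in \eqref{eq:c}. Note that $\sigma\geq1$, and that $C<2-1/\ell$ is equivalent to $\sigma<\ell$.

\subsection{The key ingredients}

Estimating $\E\min\{X,\ell\}$ from two moments is a classical problem; see \cite{Sc}, and \cite{DS,CD} for integer-valued variables. We need a bound that is linear in the mean on the whole interval $[0,\ell]$, and we prove it directly.

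\begin{lemma}\label{lem:moment}
Let $X$ take values in $\{0,1,2,\dots\}$, with $\mu=\E X\leq\ell$ and $\E X(X-1)\leq C\mu^2$. Then
\[
\E\min\{X,\ell\}\geq c(\ell,C)\,\mu .
\]
Furthermore, $c(\ell,C)\geq1/(1+C)$.
\end{lemma}

\begin{proof}
Suppose first that $C\geq2-1/\ell$, so that $m\geq2\ell$. For all integers $x\geq0$,
\begin{equation}\label{eq:quadratic}
\min\{x,\ell\}\geq\frac{\ell x(2m+1-x)}{m(m+1)}.
\end{equation}
Indeed, the right side is at most $\ell$ because $(x-m)(x-m-1)\geq0$. For $x\geq1$ it is at most $2\ell x/(m+1)\leq x$, and it vanishes at $0$. Taking expectations,
\[
\E\min\{X,\ell\}\geq\frac{\ell(2m\mu-C\mu^2)}{m(m+1)}\geq c(\ell,C)\mu .
\]
The number $v=1+C\ell$ lies in $[m,m+1]$, so $v(2m+1-v)\geq m(m+1)$. Therefore $c(\ell,C)\geq\ell/v\geq1/(1+C)$.

Now let $C<2-1/\ell$. For $y\geq0$ put $\kappa(y)=(y-\lfloor y\rfloor)(\lfloor y\rfloor+1-y)$ and $\phi(y)=y^2+\kappa(y)$. The function $\kappa$ is non-negative and $1$-Lipschitz. The function $\phi$ interpolates the squares of the integers linearly, so it is convex and strictly increasing. Fix
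\[
y=\frac{\sigma^2+r(r+1)}{2r+1}\in[r,r+1).
\]
Then $\phi(y)=\sigma^2$ and $1\leq y\leq\sigma<\ell$. In particular,
\[
c(\ell,C)=1-\frac y{2\ell}\geq1-\frac\sigma{2\ell}>\frac12\geq\frac1{1+C}.
\]
Let $t=\mu/\ell$ and $z=ty+(1-t)\ell$. As $|z-y|\leq(1-t)\ell$, we have $t^2\kappa(y)\leq\kappa(z)+t(1-t)\ell$. The variable $Y=|X-\ell|$ is integer-valued, so Jensen's inequality gives
\begin{align*}
\phi(\E Y)\leq\E Y^2&\leq\mu+(C-1)\mu^2+(\ell-\mu)^2\\
&=t^2\phi(y)+t(1-t)\ell+(1-t)^2\ell^2\\
&\leq t^2y^2+2t(1-t)\ell+(1-t)^2\ell^2+\kappa(z)\leq\phi(z),
\end{align*}
where the last step uses $y\geq1$. Thus $\E Y\leq z$, and
\[
\E\min\{X,\ell\}=\frac{\mu+\ell-\E Y}2\geq t\ell-\frac{ty}2=c(\ell,C)\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:extremal}
If $C$ is rational, there is a bounded variable $X$ with values in $\{0,1,2,\dots\}$ and rational probabilities such that
\[
\E X=\ell,\qquad\E X(X-1)=C\ell^2,\qquad\E\min\{X,\ell\}=c(\ell,C)\ell .
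\]
\end{lemma}

\begin{proof}
If $C\geq2-1/\ell$, set
\[
\Pro(X=m)=\frac{\ell(m-C\ell)}m,\qquad\Pro(X=m+1)=\frac{\ell(1+C\ell-m)}{m+1}.
\]
These numbers are non-negative with sum at most $\ell/m$; put the remaining mass at $0$. The two moments are as stated, and \eqref{eq:quadratic} is an equality at $0,m,m+1$.

If $C<2-1/\ell$, let $Y\in\{r,r+1\}$ have the mean $y$ defined above, and let $X=\ell\pm Y$ with an independent fair sign. Since $r+1\leq\ell$, we have $X\geq0$. Moreover $\E X=\ell$, $\Var X=\phi(y)=\sigma^2$ and $\E\min\{X,\ell\}=\ell-y/2$, as required.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:main} follows from \eqref{eq:moments} and Lemmas \ref{lem:reduction} and \ref{lem:moment}. Constant matrices give equality on the right. For $C\in\N$, formula \eqref{eq:c} gives $c(1,C)=1/(1+C)$.

It remains to prove that $c(\ell,C)$ is optimal. The function $c(\ell,\cdot)$ is piecewise affine with rational break points, and a $C'$-admissible set is $C$-admissible for $C'\leq C$. We may therefore assume that $C$ is rational.

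Let $N$ be large, $n=\ell N$ and $\delta=C\ell^2/(n\sigma^2)$. Let $X'$ equal $\ell$ with probability $\delta$, and otherwise have the law from Lemma \ref{lem:extremal}. Then
\[
\E X'=\ell,\qquad\E X'(X'-1)=C\ell^2-\delta\sigma^2=\frac C{N^2}\,n(n-1).
\]
Choose a uniformly random subset of $I$ of size $X'$ and let $g=1$ on it. At the other points, choose the values of $g$ independently and uniformly in $\{2,\dots,N\}$. Condition (i) holds. For $i\neq i'$, the probability $\Pro(g(i)=j,\ g(i')=j')$ equals
\[
\frac C{N^2},\qquad\frac1{N^2}\cdot\frac{N-C}{N-1},\qquad\text{or}\qquad\frac1{N^2}\Big(1+\frac{C-1}{(N-1)^2}\Big),
\]
according as two, one or none of $j,j'$ equal $1$. So (ii) holds as well.

Let $a$ have ones in the first column and zeros elsewhere. Then $S_\ell=\ell$ and $T_\ell=\min\{X',\ell\}$, whence
\[
\frac{\E T_\ell}{S_\ell}=(1-\delta)c(\ell,C)+\delta\longrightarrow c(\ell,C)\qquad(N\to\infty).
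\]
By Lemma \ref{lem:uniform}, the same ratios occur for $C$-admissible sets.
\end{proof}

\section{The upper bound for all $\ell$ simultaneously}\label{sec:upper}

Throughout this section $a\neq0$, and we abbreviate
\[
\mathcal M=\max_{1\leq\ell\leq n}\frac{T_\ell}{S_\ell},\qquad\psi(R)=\min\Big\{1,\frac{C-1}R\Big\}\frac{\log n}{\log R}.
\]
We group the level sets of $a$ according to their size, in geometric scales of ratio $R$. Each scale is then controlled by a single random variable.

\begin{proposition}\label{prop:upper}
If $G$ is $C$-admissible and $R\geq2$, then $\E\mathcal M\leq R+\psi(R)+3/2$.
\end{proposition}

\begin{proof}
Let $L=\lfloor\log n/\log R\rfloor$, $B_0=\{t\geq0:\mu_t\leq1\}$ and $B_j=\{t\geq0:R^{j-1}<\mu_t\leq R^j\}$ for $1\leq j\leq L$. Define
\[
U_j=\int_{B_j}X_t\dif t\Big/\int_{B_j}\mu_t\dif t .
\]
If the denominator vanishes, so does the numerator, and we set $U_j=1$. Then $U_j\geq0$ and $\E U_j=1$. For $j\geq1$ and $t\in B_j$, \eqref{eq:moments} gives $\Var X_t\leq(R^{1-j}+C-1)\mu_t^2$. By Minkowski's integral inequality,
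\begin{equation}\label{eq:varU}
\Var U_j\leq R^{1-j}+C-1,\qquad1\leq j\leq L.
\end{equation}

Given $\ell\leq n$, choose $k\in\{0,\dots,L\}$ with $R^k\leq\ell<R^{k+1}$, and let $B=B_0\cup\dots\cup B_k$. On $B$ we have $\min\{\mu_t,\ell\}=\mu_t$. Outside $B$ we have $\mu_t>R^k>\ell/R$, so that $\min\{X_t,\ell\}\leq\ell\leq R\min\{\mu_t,\ell\}$. Therefore, by \eqref{eq:layer},
\[
T_\ell\leq\sum_{j=0}^kU_j\int_{B_j}\mu_t\dif t+R\int_{[0,\infty)\setminus B}\min\{\mu_t,\ell\}\dif t\leq\max\{R,U_0,\dots,U_L\}\,S_\ell .
\]
It follows that $\mathcal M\leq R+\sum_{j=0}^L(U_j-R)_+$. Each term of the sum has expectation at most $1$. For $j\geq1$, \eqref{eq:parabola} and \eqref{eq:varU} improve this to
\[
\E(U_j-R)_+\leq\min\Big\{1,\frac{R^{1-j}+C-1}{4(R-1)}\Big\}\leq2^{-1-j}+\min\Big\{1,\frac{C-1}R\Big\}.
\]
Summing over $j$ completes the proof.
\end{proof}

For the converse we give each scale an independent small chance of being hit far too often.

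\begin{proposition}\label{prop:example}
For every integer $R\geq2$ we have $17K(n,C)\geq\min\{R,\psi(R)\}$.
\end{proposition}

\begin{proof}
Constant matrices show that $K(n,C)\geq1$. As $\psi(R)\leq1$ for $n\leq2$, we may assume $n\geq3$. Let $N=R$ and $L=\lfloor\log n/\log R\rfloor$, and fix a rational $\theta$ with $0\leq\theta\leq\min\{1,(C-1)/R\}$.

Consider the blocks $I_j=\{i:R^{j-1}<i\leq R^j\}$, $1\leq j\leq L$. We define $g$ independently on each block. With probability $\theta$, all points of the block receive one common, uniformly distributed value. Otherwise they receive independent uniform values. Points outside the blocks receive independent uniform values. Then (i) holds, and the probabilities in (ii) are at most $\theta/R+1/R^2\leq C/R^2$.

Set $a_{i1}=(2/R)^j$ for $i\in I_j$, and let all other entries vanish. (If $L=0$, then $\psi(R)<1$ and there is nothing to prove.) The entries in the rows of $I_k$ add up to at most $2^k$, and all entries outside the first $j$ blocks are at most $(2/R)^{j+1}$. Thus
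\[
S_{R^j}\leq\frac1R\Big(\sum_{k=1}^j2^k+R^{j+1}(2/R)^{j+1}\Big)\leq\frac{2^{j+2}}R .
\]
On the event that $g=1$ on all of $I_j$, we have $T_{R^j}\geq|I_j|(2/R)^j\geq2^{j-1}$, and hence $\mathcal M\geq R/8$. These $L$ events are independent, and each has probability at least $\theta/R$. Consequently,
\[
\E\mathcal M\geq\frac R8\big(1-e^{-L\theta/R}\big)\geq\frac1{16}\min\{R,L\theta\}.
\]
Apply Lemma \ref{lem:uniform} and let $\theta$ tend to its upper bound. This gives $16K(n,C)\geq\min\{R,\psi(R)\}-1$, and we add the inequality $K(n,C)\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maximal}]
The upper bound is Proposition \ref{prop:upper}. For the lower bound, let $R\geq2$ be the least integer with $\psi(R)\leq R$, so that $\Lambda(n,C)\leq2R$. If $R=2$, then $\Lambda(n,C)\leq4\leq4K(n,C)$. Otherwise $\psi(R-1)>R-1$, and Proposition \ref{prop:example} gives
\[
17K(n,C)\geq R-1\geq\frac{2R}3\geq\frac{\Lambda(n,C)}3 .
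\]
Clearly $\Lambda(n,1)=2$. For fixed $C>1$ and large $n$, the number $R_0=\sqrt{\log n/\log\log n}$ satisfies $\psi(R_0)\simeq R_0$. Since $\psi$ is non-increasing, $\min\{R_0,\psi(R_0)\}\leq\Lambda(n,C)\leq R_0+\psi(R_0)$, which proves the last assertion.
\end{proof}

\begin{remark}\label{rem:general}
Inequality \eqref{eq:main} and Proposition \ref{prop:upper} rely only on \eqref{eq:moments}. By \eqref{eq:variance} below, $\mathfrak S_n$ satisfies \eqref{eq:moments} with $C=1$, which justifies Example \ref{ex:perm}.

Both estimates also hold for non-negative integrable variables $\xi_1,\dots,\xi_n$ with
\[
\Pro(\xi_i>t,\ \xi_{i'}>t)\leq C\,\Pro(\xi_i>t)\Pro(\xi_{i'}>t),\qquad i\neq i',\ t\geq 0.
\]
Here $X_t=|\{i:\xi_i>t\}|$, $\mu_t=\E X_t$, and $T_\ell,S_\ell$ are given by \eqref{eq:layer}. The only change is in Lemma \ref{lem:reduction}: if $\mu_t>\ell$, retain each index independently with probability $\ell/\mu_t$ before applying Lemma \ref{lem:moment}. In particular, the constants in \cite[Theorem 1.1]{LPP2} can be replaced by $c(\ell,C)$ and $1$.
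\end{remark}

\section{The symmetric group}\label{sec:perm}

Let $2\leq\ell\leq n$, $n\geq4$ and $G=\mathfrak S_n$. Let $Z$ be a Poisson variable with mean $\ell$, and put
\[
p=p_\ell=\frac{e^{-\ell}\ell^\ell}{\ell!}=\Pro(Z=\ell)=\Pro(Z=\ell-1).
\]
The sequence $\ell p_\ell$ is increasing, since its consecutive ratios are $(1+1/\ell)^{\ell+1}/e>1$. We fix $A\subseteq I\times I$ with $\mu=\mu_A\leq\ell$ and write $X=X_A$. By Lemma \ref{lem:reduction}, inequality \eqref{eq:perm} will follow from
\begin{equation}\label{eq:goal}
\E(X-\ell)_+\leq p\mu .
\end{equation}

Let $r_i$ and $q_j$ count the elements of $A$ in row $i$ and column $j$, and let $d$ be the largest of these $2n$ numbers. Transposing $A$ does not change the law of $X$, so we assume $d=\max_ir_i$. Then
\begin{equation}\label{eq:H}
H:=\sum_{i=1}^nr_i(r_i-1)\geq\max\{n\mu(\mu-1),\ d(d-1)\}.
\end{equation}
There are $|A|^2-\sum r_i^2-\sum q_j^2+|A|$ ordered pairs of elements of $A$ that share neither a row nor a column. Each lies in the graph of $\pi$ with probability $1/(n(n-1))$. Since $|A|=n\mu$, we obtain
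\begin{equation}\label{eq:variance}
n(n-1)\big(\mu^2-\E X(X-1)\big)=H+\sum_{j=1}^n(q_j-\mu)^2\geq H\geq0 .
\end{equation}
This computation is valid for every $A$ and every $n\geq2$. It shows that $\Var X\leq\mu$.

\subsection{The key ingredients}

We use the Stein equation for the Poisson law together with transpositions. Both tools are standard in the Poisson approximation of $X$; see \cite[Chapters 1 and 4]{BHJ}. There one bounds the size of the error, while we need its sign. For integers $x\geq0$ define
\[
\varphi(x)=
\begin{cases}
p\,\Pro(Z\leq x)/\Pro(Z=x), & x\leq\ell,\\
1-p\,\Pro(Z>x)/\Pro(Z=x), & x\geq\ell-1.
\end{cases}
\]
The two formulas agree at $\ell-1$ and $\ell$. Put $w(x)=\varphi(x+1)-\varphi(x)$. Values at $x=-1$ will only occur multiplied by zero. From $x\Pro(Z=x)=\ell\Pro(Z=x-1)$ one gets
\begin{equation}\label{eq:stein}
(x-\ell)_+-\ell p=x\varphi(x-1)-\ell\varphi(x),\qquad x\geq0 .
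\end{equation}

\begin{lemma}\label{lem:w}
We have $0<w\leq1$, and there is $\rho=\rho_\ell\geq1$ such that
\[
\rho^{-1}\leq\frac{w(x+1)}{w(x)}\leq\rho,\qquad x\geq0 .
\]
If $\ell\geq100$, one can take $\rho^5<1.98$.
\end{lemma}

\begin{proof}
The formula $\Pro(Z\leq x)=\int_\ell^\infty e^{-u}u^x\dif u/x!$ leads to
\[
w(x)=
\begin{cases}
\displaystyle p\int_0^\infty\frac t\ell\Big(1+\frac t\ell\Big)^xe^{-t}\dif t, & x\leq\ell-1,\\[3mm]
\displaystyle p\int_0^\ell\frac t\ell\Big(1-\frac t\ell\Big)^xe^{t}\dif t, & x\geq\ell-1.
\end{cases}
\]
So $w$ is positive, increasing on the first range and decreasing on the second. By the Cauchy--Schwarz inequality it is log-convex on each range. Hence the extreme ratios occur next to $\ell-1$, and we may take $\rho=w(\ell-1)/\min\{w(\ell-2),w(\ell)\}$. Directly from the definition,
\[
w(\ell-1)=p,\qquad w(\ell-2)=p-\frac{\Pro(Z\leq\ell-2)}{\ell-1},\qquad w(\ell)=p-\frac{\Pro(Z>\ell)}\ell .
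\]
In particular $w\leq p\leq1$. A Poisson variable with integer mean $\ell$ has median $\ell$ (see \cite{Ch}), so both probabilities are at most $1/2$, and $\rho^{-1}\geq1-1/(2(\ell-1)p)$. For $\ell\geq100$, Stirling's formula gives
\[
2(\ell-1)p_\ell\geq198\,p_{100}\geq\frac{198\,e^{-1/1200}}{\sqrt{200\pi}}>7.88 .
\]
Thus $\rho^{-1}>0.873$, and $0.873^{-5}<1.98$.
\end{proof}

A \emph{square} $Q$ is the product of a set of two rows and a set of two columns. Its \emph{type} is the unordered pair $\{\alpha,\beta\}$, where $\alpha$ and $\beta$ count the elements of $A$ on its two diagonals. Let $Y_Q$ be the number of elements of $A$ in the graph of a uniform bijection from the other $n-2$ rows to the other $n-2$ columns. Put
\[
W_Q=\E w(Y_Q),\qquad W_Q'=\E w(Y_Q+1).
\]
With $\eps=1/(n-1)$, we attach three non-negative coefficients to $Q$:
\[
\begin{array}{c|cccccc}
\text{type}&\{0,0\}&\{0,1\}&\{0,2\}&\{1,1\}&\{1,2\}&\{2,2\}\\\hline
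u_Q&0&0&2&0&0&0\\
v_Q&0&\eps&0&2+2\eps&1+\eps&0\\
v_Q'&0&0&2\eps&0&1+2\eps&4+4\eps
\end{array}
\]
Let $U,V,V'$ be the sums of $u_Q,v_Q,v_Q'$ over all squares, and let $D=V+V'$. Finally, set
\[
\Delta=\E[X\varphi(X-1)]-\mu\,\E\varphi(X).
\]

\begin{lemma}\label{lem:squares}
We have
\begin{equation}\label{eq:squares}
n^2(n-1)\Delta=\sum_Q\big(u_QW_Q-v_QW_Q-v_Q'W_Q'\big).
\end{equation}
Moreover, $U\leq n^2\mu^2$ and $D\geq U+nH$. If $\mu\geq1$, then $D\geq(2-1/\mu)U$.
\end{lemma}

\begin{proof}
Fix $\pi$. For an unordered pair of rows $\{i,i'\}$, let $\alpha$ count the elements of $A$ among $(i,\pi(i)),(i',\pi(i'))$, and let $\beta$ count those among $(i,\pi(i')),(i',\pi(i))$. Summed over all pairs of rows, these numbers give $(n-1)X$ and $n\mu-X$, respectively. Hence
\[
nX\varphi(X-1)-n\mu\varphi(X)=\sum_{\{i,i'\}}\big[\alpha\varphi(X-1)-\beta\varphi(X)-\eps\alpha w(X-1)\big].
\]
A given diagonal of a square $Q$ lies in the graph of $\pi$ with probability $1/(n(n-1))$. Conditionally on this, $X$ is distributed as $Y_Q$ plus the number of elements of $A$ on that diagonal. So a square of type $\{\alpha,\beta\}$ contributes to $n^2(n-1)\Delta$ the expectation of
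\begin{multline*}
\alpha\big[\varphi(Y_Q+\alpha-1)-\varphi(Y_Q+\beta)\big]+\beta\big[\varphi(Y_Q+\beta-1)-\varphi(Y_Q+\alpha)\big]\\
-\eps\big[\alpha w(Y_Q+\alpha-1)+\beta w(Y_Q+\beta-1)\big].
\end{multline*}
Evaluating this for the six types gives the table, and thus \eqref{eq:squares}.

The computation applies to any function in place of $\varphi$. For the function $x\mapsto x$, all increments are $1$, and we find
\[
D-U=n^2(n-1)\big(\mu^2-\E X(X-1)\big)\geq nH
\]
by \eqref{eq:variance}. A square of type $\{0,2\}$ is determined by an unordered pair of elements of $A$, so $U\leq|A|^2=n^2\mu^2$. If $\mu\geq1$, then \eqref{eq:H} gives $nH\geq n^2\mu(\mu-1)\geq(1-1/\mu)U$.
\end{proof}

For $\mu>1$, the negative coefficients in \eqref{eq:squares} therefore outweigh the positive ones. We next show that the weights $W_Q$ cannot vary much.

\begin{lemma}\label{lem:weights}
Let $\omega=\min_QW_Q$. Then $\omega\geq w(0)\rho^{-2\ell}$ and, for every square $Q$,
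\[
W_Q'\geq\frac\omega\rho,\qquad W_Q\leq\rho^4\omega,\qquad W_Q\leq\omega+\frac{8d}{n-2}.
\]
\end{lemma}

\begin{proof}
We have $w(x)\geq w(0)\rho^{-x}$ and $\E Y_Q\leq|A|/(n-2)\leq2\ell$, so the bound on $\omega$ follows from Jensen's inequality. The bound on $W_Q'$ is immediate from Lemma \ref{lem:w}.

Suppose that $\widetilde Q$ arises from $Q$ by replacing its column $j$ by a column $j'$ outside $Q$. The bijection defining $Y_Q$ sends some row $i$ to $j'$, and $i$ is uniform among $n-2$ rows. Sending $i$ to $j$ instead produces a uniform bijection for $\widetilde Q$. In this coupling $|Y_Q-Y_{\widetilde Q}|\leq1$, and the two variables can differ only if $(i,j)\in A$ or $(i,j')\in A$. By Lemma \ref{lem:w},
\[
W_Q\leq\rho W_{\widetilde Q}\qquad\text{and}\qquad W_Q\leq W_{\widetilde Q}+\frac{2d}{n-2}.
\]
The same holds when a row is replaced. Any two squares are connected by at most four such replacements.
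\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:perm}]
If $\mu\leq0.53\,\ell$, then $4p(\ell-\mu)\geq1.88\,\ell p\geq1.88\cdot4e^{-2}>1$. In this case \eqref{eq:parabola} and $\Var X\leq\mu$ give
\[
\E(X-\ell)_+\leq\frac\mu{4(\ell-\mu)}\leq p\mu,
\]
which is \eqref{eq:goal}.

From now on let $\mu>0.53\,\ell$. It suffices to prove $\Delta\leq0$. Indeed, $\varphi\geq\varphi(0)=p$, so \eqref{eq:stein} then yields
\[
\E(X-\ell)_+=\ell p+\Delta-(\ell-\mu)\E\varphi(X)\leq p\mu .
\]
Lemmas \ref{lem:squares} and \ref{lem:weights} imply
\begin{equation}\label{eq:crude}
n^2(n-1)\Delta\leq\frac\omega\rho\big(\rho^5U-D\big).
\end{equation}
If $\ell\geq100$, then $\mu>53$, so $D\geq1.98\,U\geq\rho^5U$ and $\Delta\leq0$.

Now fix $2\leq\ell<100$. If $H\geq\rho^5\ell^2n$, then $D\geq nH\geq\rho^5U$, and \eqref{eq:crude} applies again. Otherwise \eqref{eq:H} shows that $d=O(\sqrt n)$. Here and below, the asymptotic notation refers to $n\to\infty$ and is uniform in $A$. Lemma \ref{lem:weights} now gives $W_Q\leq(1+o(1))\omega$ for all $Q$.

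A square with at least three elements of $A$ is determined by an ordered pair of elements of $A$ in one row, together with a further element of $A$ in the column of the first. There are thus at most $dH$ such squares. Since $v_Q'\leq8$, $U\leq D$ and $nH\leq D$,
\[
V'\leq\eps U+8dH\leq\Big(\eps+\frac{8d}n\Big)D=o(1)D .
\]
Discarding the terms $-v_Q'W_Q'$ in \eqref{eq:squares}, we obtain
\[
n^2(n-1)\Delta\leq\omega\big[(1+o(1))U-(1-o(1))D\big].
\]
As $\mu>1.06$, Lemma \ref{lem:squares} gives $D\geq1.05\,U$. Hence $\Delta\leq0$ once $n$ exceeds a bound depending only on $\ell$. Taking $n_0\geq 4$ larger than these finitely many bounds proves \eqref{eq:perm}.

For the optimality, fix $\ell$ and let $a$ be the indicator matrix of
\[
A=\{(i,j):j-i\equiv0,1,\dots,\ell-1\pmod n\}.
\]
Then $S_\ell=\ell$. For $n>2k$, the number of ordered $k$-tuples of elements of $A$ in distinct rows and columns lies between $(\ell n-2k\ell)^k$ and $(\ell n)^k$. Thus $\E X(X-1)\cdots(X-k+1)\to\ell^k$ for each $k$, and $X\to Z$ in distribution by the method of moments. Since
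\[
\E(Z-\ell)_+=\ell\sum_{x>\ell}\big(\Pro(Z=x-1)-\Pro(Z=x)\big)=\ell p,
\]
we conclude that $\E T_\ell/S_\ell\to\E\min\{Z,\ell\}/\ell=1-p$.
\end{proof}

\section{An application to symmetric norms}\label{sec:application}

For $x\in\R^n$, let $x^*$ be the decreasing rearrangement of $(|x_i|)_{i=1}^n$. We use Ky Fan's dominance principle \cite[Chapter IV]{B}: if $\sum_{k\leq\ell}x_k^*\leq\sum_{k\leq\ell}y_k^*$ for all $\ell\leq n$, then $\|x\|\leq\|y\|$ for every symmetric norm. The lower estimate below is derived from the sums $T_\ell$ in the same way as in \cite[Section 1]{J}.

\begin{proof}[Proof of Theorem \ref{thm:application}]
We may assume $a\neq0$. Let $x=(a_{ig(i)})_{i=1}^n$. The vectors $x^*$, $\E x^*$ and $\bar s$ are non-negative and non-increasing, with partial sums $T_\ell$, $\E T_\ell$ and $S_\ell$. By Jensen's inequality, Theorem \ref{thm:main} and the dominance principle,
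\[
\E\|x\|=\E\|x^*\|\geq\|\E x^*\|\geq\frac1{1+C}\|\bar s\|.
\]
For each $g$ we have $T_\ell\leq\mathcal MS_\ell$ for all $\ell$, so that $\|x\|\leq\mathcal M\|\bar s\|$. Taking expectations gives the upper estimate.

Finally, for given $a$ the formula
\[
\|y\|=\max_{1\leq\ell\leq n}\frac1{S_\ell}\sum_{k=1}^\ell y_k^*
\]
defines a symmetric norm with $\|\bar s\|=1$ and $\|x\|=\mathcal M$. Hence no constant smaller than $K(n,C)$ is possible.
\end{proof}

\end{document}
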